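# Global convergence of the constrained saddle dynamics for the Rayleigh quotient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the constrained saddle dynamics for the Rayleigh quotient on a Grassmann manifold, started from an arbitrary point. For every index $k$, we construct an explicit merit function whose local minimizers are exactly the index-$k$ saddle points. The discrete dynamics with exact eigenvectors decrease this function for every step size below $2/L$, where $L$ is the width of the spectrum. Hence every orbit converges, and for a generic matrix almost every orbit converges to an index-$k$ saddle point. The step-size bound is sharp, and a corresponding result holds for the momentum variant. When the unstable directions are initialized exactly and then evolved by their own equation, we solve the dynamics in closed form. The Young diagram formed by the initial directions is conserved, and almost surely it determines which saddle point is reached.

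## 1. Introduction

Saddle points of constrained energies describe transition states and excited states in condensates and molecules. Their basic model is the Rayleigh quotient on the manifold of $p$-dimensional subspaces, which is the energy of $p$ noninteracting fermions. It has critical points of every index, and usually several of the same index.

The gentlest ascent dynamics [6] and the high-index saddle dynamics [17] search for an index-$k$ saddle point by reflecting the gradient in the $k$ lowest eigenvectors of the Hessian. Their extensions to manifolds are the constrained saddle dynamics (CSD) [19, 16, 11]. Du and Shi [5] proved local linear convergence of the discrete CSD, of a momentum variant (MCSD), and of schemes with a single eigenvector update per step. The related results in [8, 12, 13] are also local. There is a reason for this: Levitt and Ortner [10] showed that such dynamics can be trapped where Hessian eigenvalues cross, and that no global merit function is available in general.

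Experiments on the Rayleigh quotient suggest better behavior. Du and Shi compute an index-4 saddle point with $p=2$. Hu and Grazioli [8] observe that, on the Grassmann manifold, the index-1 saddle point is reliably reached even from a neighborhood of the minimizer. Yet for $p\ge2$ the Hessian eigenvalues cross along hypersurfaces, and the reflected gradient is discontinuous there. We ask whether this problem has a hidden merit function, and what decides between its saddle points of equal index.

Our first result is such a merit function. It gives global convergence of the discrete CSD for every dimension and index, up to the sharp step size $2/L$ (Proposition 4.3). Our second result is global convergence of the discrete MCSD under a damping condition (Proposition 4.6). Our third result concerns the coupled dynamics of the point and the directions, for which we determine the basin of each saddle point up to a null set (Proposition 5.1). We are not aware of an earlier global convergence theorem for these dynamics on this problem.

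Several ingredients are classical. These are Brockett's weighted trace [1], the solution of the Toda flow by QR factorization and the monotonicity of partial traces along it [14, 4, 15], and the stable manifold argument for avoiding unstable fixed points [9]. The new steps are the relation of the CSD to the Toda flow, an identity that controls the eigenvalue crossings, and a descent estimate for finite steps.

Section 2 sets up the problem, and Section 3 constructs the merit function. Section 4 treats the discrete schemes with exact eigenvectors, and Section 5 the coupled dynamics. Section 6 contains two examples, and Section 7 discusses what remains open.

## 2. Saddle points of the Rayleigh quotient and constrained saddle dynamics

Throughout, $A$ is a real symmetric $d\times d$ matrix with simple eigenvalues $a_1<\dots<a_d$ and orthonormal eigenvectors $Q=[\xi_1,\dots,\xi_d]$. Set $L=a_d-a_1$. For a subspace $\mathcal X$ of any dimension with orthonormal basis $X$, let
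$$f(\mathcal X)=\tfrac12\operatorname{tr}(X^\top AX).$$
We study $f$ on the Grassmann manifold $\mathcal M$ of $p$-dimensional subspaces, with $q=d-p$ and $1\le k\le pq-1$. The experiment in [5] uses the Stiefel manifold, where changes of basis make all critical points degenerate. We work on the quotient, as in [8].

Let $Y$ be an orthonormal basis of $\mathcal X^\perp$, and set
$$C=X^\top AX,\qquad B=Y^\top AY,\qquad G=Y^\top AX.$$
Tangent vectors are matrices $Z\in\mathbb R^{q\times p}$ with the Frobenius norm, and [7]
$$\operatorname{grad}f=G,\qquad H[Z]:=\operatorname{Hess}f[Z]=BZ-ZC.$$
We use the QR retraction $\operatorname{Ret}_{\mathcal X}(Z)=\operatorname{span}(X+YZ)$. If $c_1\le\dots\le c_p$ and $b_1\le\dots\le b_q$ are the eigenvalues of $C$ and $B$, then the eigenvalues $\lambda_1\le\dots\le\lambda_{pq}$ of $H$ are the numbers $b_j-c_i$.

A *pattern* $\alpha$ is a sequence $\alpha_1<\dots<\alpha_p$ in $\{1,\dots,d\}$. Denote its complement by $\beta_1<\dots<\beta_q$, and define
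$$D(\alpha)=\{(i,j):\beta_j<\alpha_i\},\qquad |\alpha|=\#D(\alpha),\qquad s_{ji}=\operatorname{sign}(\beta_j-\alpha_i).$$
Row $i$ of $D(\alpha)$ has $\alpha_i-i$ cells, and column $j$ has $p+j-\beta_j$ cells. The sets $D(\alpha)$ are exactly the sets of cells closed under increasing $i$ and decreasing $j$, that is, the Young diagrams. The critical points of $f$ are
$$\mathcal X_\alpha=\operatorname{span}\{\xi_{\alpha_1},\dots,\xi_{\alpha_p}\}.$$
Each is nondegenerate and has index $|\alpha|$.

A *frame* at $\mathcal X$ is a pair $(U,\alpha)$, with $U=[u_1,\dots,u_d]$ orthogonal, such that the vectors $x_i=u_{\alpha_i}$ span $\mathcal X$. We then put $y_j=u_{\beta_j}$ and $M=U^\top AU$. A frame defines the reflection
$$(RZ)_{ji}=s_{ji}Z_{ji}.\tag{2.1}$$
It also assigns to $Z$ the skew-symmetric $d\times d$ matrix $\Omega(Z)$ with entries $\Omega_{\beta_j\alpha_i}=Z_{ji}=-\Omega_{\alpha_i\beta_j}$ and zeros elsewhere. The columns of $Ue^{t\Omega(Z)}$ indexed by $\alpha$ span the geodesic $\exp_{\mathcal X}(tZ)$.

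In a *Ritz frame*, $C=\operatorname{diag}(c_i)$ and $B=\operatorname{diag}(b_j)$. A Ritz frame is *active* if $|\alpha|=k$ and $D(\alpha)$ indexes $k$ smallest numbers among the $b_j-c_i$. Active frames exist at every point. Indeed, order the cells by $b_j-c_i$ and break ties by $j-i$; the first $k$ cells then form a Young diagram.

The discrete CSD with exact eigenvectors are
$$\mathcal X_{n+1}=\operatorname{Ret}_{\mathcal X_n}(-\Delta t\,R_nG_n),\tag{2.2}$$
where $R_n$ is the reflection of any active frame at $\mathcal X_n$. If $\lambda_k<\lambda_{k+1}$, this is the usual reflection in the $k$ lowest eigenvectors. Otherwise our convention only specifies how the tie is resolved.

The coupled CSD, written for the reflection as in [5, Section 5], are
$$\dot{\mathcal X}=-RG,\qquad \frac{D}{dt}R=H-RHR,\tag{2.3}$$
where $D/dt$ is the covariant derivative.

## 3. A merit function for saddle points of prescribed index

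Define
$$J=\{m:1\le m\le d-1,\ |m-p|\le k\},\qquad w_l=\#\{m\in J:m\ge l\}.$$
For an orthogonal matrix $U$, let $\mathcal E_m=\operatorname{span}\{u_1,\dots,u_m\}$ and
$$\mathcal B(U)=\sum_{m\in J}f(\mathcal E_m)=\frac12\sum_{l=1}^dw_l\,u_l^\top Au_l.$$
The merit function is
$$\Psi(\mathcal X)=\min\{\mathcal B(U):(U,\alpha)\text{ is a frame at }\mathcal X,\ |\alpha|=k\}.\tag{3.1}$$

For $|\alpha|=k$, set $\omega_{ji}=|w_{\alpha_i}-w_{\beta_j}|$. This counts the $m\in J$ that satisfy $\min(\alpha_i,\beta_j)\le m<\max(\alpha_i,\beta_j)$. Since $\alpha_i\le p+k$ and $\beta_j\ge p-k+1$, there is at least one such $m$. Thus
$$w_{\alpha_i}-w_{\beta_j}=s_{ji}\omega_{ji},\qquad 1\le\omega_{ji}\le2k+1.\tag{3.2}$$

The next lemma shows that choosing the lowest Hessian eigenvectors solves the minimization in (3.1). A change of pattern at an eigenvalue crossing therefore cannot increase the merit function.

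**Lemma 3.1 (Active frames are minimizing).** *Every active frame attains the minimum in (3.1), and*
$$2\Psi=\sum_{i=1}^pw_ic_i+\sum_{j=1}^qw_{p+j}b_j+\sum_{l=1}^k\lambda_l.\tag{3.3}$$
*In particular, $\Psi$ is continuous.*

*Proof.* Fix $\alpha$ with $|\alpha|=k$. The weights are nonincreasing. By Ky Fan's minimum principle for $C$ and $B$, the minimum of $2\mathcal B$ over frames with pattern $\alpha$ is attained by every Ritz frame, and equals
$$\sum_iw_{\alpha_i}c_i+\sum_jw_{\beta_j}b_j.$$

If row $i$ of $D(\alpha)$ is nonempty, so are rows $i,\dots,p$, and hence $i\ge p-k+1$. Then $\{i,\dots,\alpha_i-1\}\subset J$. If column $j$ is nonempty, then $j\le k$ and $\{\beta_j,\dots,p+j-1\}\subset J$. In all cases,
$$w_{\alpha_i}=w_i-(\alpha_i-i),\qquad w_{\beta_j}=w_{p+j}+(p+j-\beta_j).$$
The two brackets are the row and column lengths of $D(\alpha)$. So the minimum for the pattern $\alpha$ is
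$$\sum_iw_ic_i+\sum_jw_{p+j}b_j+\sum_{(i,j)\in D(\alpha)}(b_j-c_i).$$
Only the last sum depends on $\alpha$, and an active pattern minimizes it. ∎

**Lemma 3.2 (Descent of a partial trace).** *Let $U$ be orthogonal, $M=U^\top AU$, and let $\Omega$ be skew-symmetric. Partition $M$ and $\Omega$ after row and column $m$, and suppose that $\Omega_{21}=-\Delta t\,M_{21}$ with $0<\Delta t<2/L$. If $\mathcal E_m^+$ is spanned by the first $m$ columns of $U(I+\Omega)$, then*
$$f(\mathcal E_m^+)\le f(\mathcal E_m)-\frac{\Delta t(2-L\Delta t)}{2(1+\|\Omega\|_2^2)}\|M_{21}\|_F^2.$$

*Proof.* The matrix $F=I+\Omega_{11}$ is invertible. With $W=\Omega_{21}F^{-1}$, the space $\mathcal E_m^+$ is the range of $U\binom IW$. Let $K=(I+W^\top W)^{-1}$ and $S=I-K=KW^\top W$. Then
$$2f(\mathcal E_m^+)-2f(\mathcal E_m)=\operatorname{tr}(WKW^\top M_{22})-\operatorname{tr}(SM_{11})+2\operatorname{tr}(KW^\top M_{21}).$$
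The matrices $WKW^\top$ and $S$ are positive semidefinite and have the same trace. Hence the first two terms sum to at most $L\operatorname{tr}S$.

For the third term, use $M_{21}=-WF/\Delta t$. Since $S$ is symmetric and $\Omega_{11}$ is skew-symmetric,
$$\operatorname{tr}(KW^\top M_{21})=-\frac{\operatorname{tr}(S(I+\Omega_{11}))}{\Delta t}=-\frac{\operatorname{tr}S}{\Delta t}.$$
Therefore $f(\mathcal E_m^+)-f(\mathcal E_m)\le-(1/\Delta t-L/2)\operatorname{tr}S$.

Finally, $F^\top F+\Omega_{21}^\top\Omega_{21}$ is the leading block of $I+\Omega^\top\Omega$, so
$$\operatorname{tr}S=\operatorname{tr}\big(\Omega_{21}(F^\top F+\Omega_{21}^\top\Omega_{21})^{-1}\Omega_{21}^\top\big)\ge\frac{\Delta t^2\|M_{21}\|_F^2}{1+\|\Omega\|_2^2}.\qquad∎$$

**Proposition 3.3 (Global descent).** *If $0<\Delta t<2/L$, every step of (2.2) satisfies*
$$\Psi(\mathcal X_{n+1})\le\Psi(\mathcal X_n)-\frac{\Delta t(2-L\Delta t)}{2(p+1)}\|G_n\|^2.\tag{3.4}$$

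*Proof.* Let $(U,\alpha)$ be the active frame used at $\mathcal X_n$. Put $Z=-\Delta t\,RG$ and $\Omega=\Omega(Z)$. We claim that
$$\Omega_{rl}=-\Delta t\,M_{rl}\qquad\text{for all }r>l.$$
If $r,l$ both belong to $\alpha$ or both belong to $\beta$, the two sides vanish because $C$ and $B$ are diagonal. If $r=\beta_j$ and $l=\alpha_i$, then $s_{ji}=1$ and $\Omega_{rl}=Z_{ji}=-\Delta t\,G_{ji}$. If $r=\alpha_i$ and $l=\beta_j$, then $s_{ji}=-1$ and $\Omega_{rl}=-Z_{ji}=-\Delta t\,G_{ji}$. This proves the claim, so Lemma 3.2 applies for every $m$.

The columns of $U(I+\Omega)$ indexed by $\alpha$ form $X+YZ$, and the others form $Y-XZ^\top$. These two groups are mutually orthogonal. Gram–Schmidt orthonormalization in the order $1,\dots,d$ therefore gives a frame $(U^+,\alpha)$ at $\mathcal X_{n+1}$ whose first $m$ columns span $\mathcal E_m^+$.

By (3.1) and Lemma 3.1, $\Psi(\mathcal X_{n+1})\le\mathcal B(U^+)$ and $\Psi(\mathcal X_n)=\mathcal B(U)$. Now sum Lemma 3.2 over $m\in J$. By (3.2), the squared norms of the blocks $M_{21}$ add up to
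$$\sum_{i,j}\omega_{ji}G_{ji}^2\ge\|G\|^2.$$
Moreover $\|G\|_2\le L/2$, so $\|\Omega\|_2^2\le\Delta t^2\|G\|^2\le p$. This gives (3.4). ∎

## 4. Discrete constrained saddle dynamics and their momentum variant

Convergence of every orbit will require no further hypothesis on $A$. To exclude limits of the wrong index, we use the following generic condition.

**Assumption 4.0 (Distinct gaps).** The differences $a_r-a_l$, $r>l$, are pairwise distinct.

### 4.1. Global convergence of the discrete CSD

Let $\mathcal U\subset\mathcal M$ be the open set where $B$ and $C$ each have simple spectrum. It contains all critical points. On $\mathcal U$, the $b_j$, the $c_i$ and their spectral projectors are real analytic. Let $\mathcal O\subset\mathcal U$ be the open set where $H$ has simple spectrum. On $\mathcal O$, the active pattern is unique and locally constant.

**Lemma 4.1 (The singular set).** *The set $\mathcal U$ is connected, and $\mathcal M\setminus\mathcal O$ is a null set.*

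*Proof.* The semialgebraic set $\mathcal M\setminus\mathcal U$ is a finite union of smooth submanifolds, on each of which the eigenvalue multiplicities of $B$ and $C$ are constant [2]. We show that each has codimension at least two.

Suppose that $c_i=c_{i+1}$ on one of them. In a Ritz frame, let $g_i$ and $z_i$ denote the columns of $G$ and of a vector $Z$ tangent to this submanifold. The derivative of $C$ along $Z$ is $G^\top Z+Z^\top G$. Since the multiple eigenvalue does not split,
$$g_i^\top z_i-g_{i+1}^\top z_{i+1}=0,\qquad g_{i+1}^\top z_i+g_i^\top z_{i+1}=0.$$
These two conditions on $Z$ are independent unless $g_i=g_{i+1}=0$. In that case $A$ would have a double eigenvalue, which is excluded. The argument for $B$ is the same, with rows in place of columns. Hence $\mathcal U$ is connected and has full measure.

It remains to check that two analytic functions $b_j-c_i$ and $b_{j'}-c_{i'}$, for different cells, are not identical on $\mathcal U$. Start at a critical point and rotate $x_i$ toward $y_j$ by a small angle $t$. Then $c_i$ changes by $\epsilon=(b_j-c_i)\sin^2t\ne0$, and $b_j$ changes by $-\epsilon$. The other eigenvalues of $B$ and $C$ are unchanged. So the first function changes by $-2\epsilon$ and the second by $0$ or $-\epsilon$. ∎

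The following is a form of the argument in [9] that allows discontinuous and noninvertible maps.

**Lemma 4.2 (Avoidance of unstable fixed points).** *Let $\mathcal V$ be an open set of full measure in a smooth manifold $\mathcal Z$. Let $\mathcal T:\mathcal V\to\mathcal Z$ be $C^1$, with $D\mathcal T$ invertible almost everywhere. Then almost every orbit stays in $\mathcal V$. If $z^*\in\mathcal V$ is a fixed point and $D\mathcal T(z^*)$ has spectral radius greater than one, then the points whose orbits converge to $z^*$ form a null set.*

*Proof.* Outside a null set, $\mathcal T$ is a local diffeomorphism, so preimages of null sets are null. This gives the first claim.

In a chart at $z^*$, split $D\mathcal T(z^*)$ into its spectral parts with moduli $\le1$ and $>1$. Choose norms in which the first part expands by at most $\rho_1$ and the second by at least $\rho_2$, where $1<\rho_1<\rho_2$. Use the maximum of the two norms. On a small closed ball, $\mathcal T-D\mathcal T(z^*)$ has Lipschitz constant $\epsilon<(\rho_2-\rho_1)/2$.

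Let $(\delta_s,\delta_u)$ be the difference of two orbits that stay in this ball. If $|\delta_u|\ge|\delta_s|$ initially, this inequality persists, and $|\delta_u|$ is multiplied by at least $\rho_2-\epsilon>1$ at each step. Hence the two orbits coincide.

The closed set of points that stay in the ball thus meets each translate of the unstable space at most once. It is null by Fubini's theorem. Every orbit converging to $z^*$ eventually enters this set. ∎

**Proposition 4.3 (Global convergence of the discrete CSD).** *Let $0<\Delta t<2/L$.*

1. *Every orbit of (2.2) converges to a critical point, and*
$$\sum_{n\ge0}\|G_n\|^2\le\frac{(p+1)(p+k)(2k+1)L}{\Delta t(2-L\Delta t)}.\tag{4.1}$$
2. *Under Assumption 4.0, for almost every $\mathcal X_0$ no tie occurs along the orbit, and the orbit converges linearly to an index-$k$ saddle point.*

*Conversely, suppose that Assumption 4.0 holds, $k<\min(p,q)$ and $\Delta t>2/L$. Then the initial points whose orbits converge to an index-$k$ saddle point form a null set.*

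*Proof.* The oscillation of $\Psi$ is at most $\sum_{m\in J}mL/2\le(2k+1)(p+k)L/2$. Summing (3.4) gives (4.1). Hence all accumulation points are critical, and the distance between successive iterates tends to zero. There are finitely many critical points, so the orbit converges.

Now impose Assumption 4.0, which implies that all critical points lie in $\mathcal O$. Let $\Delta t>0$ be arbitrary. For each pattern $\alpha$, the reflection (2.1) of the Ritz frame with that pattern defines an analytic map
$$\mathcal T_\alpha(\mathcal X)=\operatorname{Ret}_{\mathcal X}(-\Delta t\,RG)$$
on all of $\mathcal U$. Near each point of $\mathcal O$, the iteration (2.2) coincides with one of these maps.

At a critical point $\mathcal X_{\alpha'}$, the Jacobian of $\mathcal T_\alpha$ is $I-\Delta t\,RH$. Its eigenvalues have the form $1\pm\Delta t(a_r-a_l)$ with $l\in\alpha'$ and $r\notin\alpha'$. At most one pair $\{l,r\}$ satisfies $\Delta t|a_r-a_l|=1$. Since $d\ge3$, some $\alpha'$ contains both or neither of these two indices, and $D\mathcal T_\alpha$ is invertible at that point. By analyticity and Lemma 4.1, it is invertible almost everywhere. Thus Lemma 4.2 applies with $\mathcal V=\mathcal O$.

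At a critical point of index different from $k$, the active reflection makes $RH$ have a negative eigenvalue. The Jacobian then has an eigenvalue greater than one, so almost no orbit converges there. At an index-$k$ saddle point, $RH=|H|$. For $\Delta t<2/L$ the Jacobian is a strict contraction, which gives the linear rate.

Finally, if $|\alpha|=k<\min(p,q)$, then $\alpha_1=1$ and $\alpha_p<d$. Hence $L$ is an eigenvalue of $H$ at every index-$k$ saddle point. For $\Delta t>2/L$ the Jacobian has the eigenvalue $1-\Delta tL<-1$, and Lemma 4.2 gives the converse. ∎

**Remark 4.4.** With $\Delta t=1/L$, (4.1) yields an iterate with $\|G_n\|\le\varepsilon L$ within $(p+1)(p+k)(2k+1)\varepsilon^{-2}$ steps. This bound depends on neither $d$ nor the spectral gaps.

**Proposition 4.5 (Variational characterization).** *The local minimizers of $\Psi$ are exactly the index-$k$ saddle points of $f$.*

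*Proof.* By (3.4) with small $\Delta t$, a local minimizer of $\Psi$ is a critical point of $f$. If its index is not $k$, an active frame has a cell with $s_{ji}(b_j-c_i)<0$. Rotating $x_i$ toward $y_j$ by an angle $t$ changes $\mathcal B$ by
$$\tfrac12\omega_{ji}s_{ji}(b_j-c_i)\sin^2t<0.$$
By (3.1), the point is not a local minimizer.

Near an index-$k$ saddle point, $\lambda_k<0<\lambda_{k+1}$, so (2.2) is smooth. With $\Delta t=1/L$ it attracts all nearby points to the saddle point. By (3.4) and continuity of $\Psi$, that point is a strict local minimizer. ∎

### 4.2. Global convergence of the discrete MCSD

As in [5, Section 4.2], we use the exponential map and parallel transport along the step. For $0<\gamma<1$, the scheme is
$$\bar r_n=\gamma r_n-\Delta t\,R_nG_n,\qquad\mathcal X_{n+1}=\exp_{\mathcal X_n}(\bar r_n),\qquad r_{n+1}=P_{\mathcal X_n\to\mathcal X_{n+1}}\bar r_n.\tag{4.2}$$

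**Proposition 4.6 (Global convergence with momentum).** *Suppose that*
$$0<\Delta t<\frac{2(1-\gamma)^2}{(1+\gamma)(2k+1)L},\qquad\text{or that}\qquad p=1\ \text{ and }\ 0<\Delta t<\frac{2(1-\gamma)}L.$$
*Then every orbit of (4.2) converges to a critical point with zero momentum. Under Assumption 4.0, the limit has index $k$ for almost every $(\mathcal X_0,r_0)$.*

*Proof.* Take an active frame at $\mathcal X$, and set $N=\operatorname{diag}(w_l)$, $\Omega=\Omega(Z)$ and $\varphi(t)=\mathcal B(Ue^{t\Omega})$. Then $\varphi'(0)=\langle\Xi,Z\rangle$, where $\Xi_{ji}=\omega_{ji}s_{ji}G_{ji}$. With $M_t=e^{-t\Omega}Me^{t\Omega}$,
$$|\varphi''(t)|\le\tfrac12\|[N,\Omega]\|_F\|[M_t,\Omega]\|_F\le\Lambda\|Z\|^2,\qquad\Lambda=(2k+1)L.$$
Lemma 3.1 and (3.1) give, for every $Z$,
$$\Psi(\exp_{\mathcal X}Z)\le\Psi(\mathcal X)+\langle\Xi,Z\rangle+\tfrac\Lambda2\|Z\|^2.\tag{4.3}$$
Also, $\langle\Xi,RG\rangle\ge\|G\|^2$ by (3.2).

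Write $\Psi_n=\Psi(\mathcal X_n)$ and $e_n=\Psi_n-\gamma\Psi_{n-1}$. We have $\mathcal X_{n-1}=\exp_{\mathcal X_n}(-r_n)$, and we define $\mathcal X_{-1}$ by this formula. Apply (4.3) at $\mathcal X_n$ with $Z=\bar r_n$ and with $Z=-r_n$. Adding $\gamma$ times the second inequality to the first gives
$$e_{n+1}-e_n\le-\Delta t\|G_n\|^2+\tfrac\Lambda2\big(\|r_{n+1}\|^2+\gamma\|r_n\|^2\big).$$
By convexity, $\|r_{n+1}\|^2\le\gamma\|r_n\|^2+\Delta t^2\|G_n\|^2/(1-\gamma)$. Hence
$$\sum_{n=1}^{m}\|r_n\|^2\le\frac{\gamma\|r_0\|^2}{1-\gamma}+\frac{\Delta t^2}{(1-\gamma)^2}\sum_{n=0}^{m-1}\|G_n\|^2.$$
The sequence $e_n$ is bounded. Summation under the first step-size condition shows that $\sum\|G_n\|^2$ and $\sum\|r_n\|^2$ are finite.

For $p=1$, the only pattern of size $k$ is $\alpha_1=k+1$. We may then replace $J$ by $\{k,k+1\}$, since Ritz frames still minimize $\mathcal B$ by Ky Fan's principle. Now all $\omega_{ji}=1$, so (4.3) holds with $\Xi=RG$ and $\Lambda=L$. Substituting $\Delta t\,R_nG_n=\gamma r_n-\bar r_n$ gives the usual heavy-ball inequality [18],
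$$\Psi_{n+1}+\frac{\gamma\|r_{n+1}\|^2}{2\Delta t}\le\Psi_n+\frac{\gamma\|r_n\|^2}{2\Delta t}-\Big(\frac{1-\gamma}{\Delta t}-\frac L2\Big)\|r_{n+1}\|^2.$$
In both cases $r_n\to0$ and $G_n\to0$, and convergence follows as before.

Over $\mathcal O$, the map (4.2) is a fiberwise invertible affine map followed by the time-one geodesic flow. It is therefore a local diffeomorphism. At a critical point, each eigenvalue $\nu$ of $RH$ contributes the factor
$$z^2-(1+\gamma-\Delta t\,\nu)z+\gamma$$
to the characteristic polynomial of the Jacobian. If the index is not $k$, some $\nu$ is negative. That factor is then negative at $z=1$ and has a root greater than one. Lemma 4.2 completes the proof. ∎

## 5. Global convergence without the exact-eigenvector assumption

We now let the reflection evolve by (2.3). Assumption 4.0 is not needed in this section. Let $\mu=\min_l(a_{l+1}-a_l)$.

**Proposition 5.1 (Explicit solution and selection of the saddle point).** *Let $|\alpha|=k$, and start (2.3) from the point and reflection of any frame $(U_0,\alpha)$. Let $e^{-tA}U_0=U(t)\Gamma(t)$ be the QR factorization in which $\Gamma(t)$ has positive diagonal.*

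1. *The solution is the point and reflection of the frame $(U(t),\alpha)$. It converges to an equilibrium with error $O(e^{-\mu t})$.*
2. *If the leading principal minors of $Q^\top U_0$ are nonzero, which holds for almost every $U_0$, the limit point is $\mathcal X_\alpha$.*
3. *For almost every $\mathcal X_0$, the solution initialized with the exact $k$ lowest eigenvectors converges to $\mathcal X_\alpha$, where $\alpha$ is the active pattern at $\mathcal X_0$.*

*Proof.* Put $\Omega=U^\top\dot U$. Differentiating the factorization gives $M+\Omega=-\dot\Gamma\Gamma^{-1}$, which is upper triangular. Thus $\Omega_{rl}=-M_{rl}$ for $r>l$; this is the Toda flow. In particular $\Omega_{\beta_j\alpha_i}=-s_{ji}G_{ji}$, which is the first equation of (2.3).

In the moving frame, the covariant derivative of a tangent field is $\dot Z+\mathcal KZ$, where
$$\mathcal KZ=\Omega_{\beta\beta}Z-Z\Omega_{\alpha\alpha}$$
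is a skew-adjoint operator. The subscripts denote principal submatrices. Write $R=I-2\Pi$, where $\Pi$ projects onto the matrices supported on $D(\alpha)$. Since $R$ is constant in this frame, $DR/dt=[\mathcal K,R]$.

Now
$$(H+\mathcal K)Z=(M+\Omega)_{\beta\beta}Z-Z(M+\Omega)_{\alpha\alpha},$$
and both coefficient matrices are upper triangular. This operator maps an entry in cell $(i,j)$ only to cells $(i',j')$ with $i'\ge i$ and $j'\le j$. It therefore preserves the range of $\Pi$, that is,
$$(I-\Pi)\mathcal K\Pi=-(I-\Pi)H\Pi.$$
Together with its adjoint, this identity gives
$$[\mathcal K,R]=2(I-\Pi)H\Pi+2\Pi H(I-\Pi)=H-RHR.$$
This is the second equation of (2.3).

Use the Bruhat factorization $Q^\top U_0=N_-\Sigma\,\Gamma_0$, where $N_-$ is unit lower triangular, $\Sigma$ is a permutation matrix and $\Gamma_0$ is upper triangular. Let $A_0=\operatorname{diag}(a_l)$. Up to an upper triangular right factor, $e^{-tA}U_0$ equals
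$$Q\big(e^{-tA_0}N_-e^{tA_0}\big)\Sigma=Q\big(I+O(e^{-\mu t})\big)\Sigma.$$
Hence $U(t)\to Q\Sigma$ up to column signs, with the stated error. If the leading principal minors are nonzero, we can take $\Sigma=I$. This proves the first two statements.

For the third, fix $\alpha$ and let $U_0$ be the Ritz frame with this pattern at $\mathcal X_0\in\mathcal U$. The squares of the leading principal minors of $Q^\top U_0$ are analytic functions of $\mathcal X_0$, and they equal one at $\mathcal X_\alpha$. By Lemma 4.1 they are nonzero almost everywhere. There are finitely many patterns, and the active one is unique almost everywhere. ∎

Thus any prescribed saddle point can be reached without spectral information: take its pattern $\alpha$ and a random orthogonal matrix $U_0$.

The scheme of [5, Section 5.2] with a single eigenvector update is
$$\begin{aligned}\mathcal X_{n+1}&=\operatorname{Ret}_{\mathcal X_n}(-\Delta t\,R_nG_n),\\ R_{n+1}&=P_n\operatorname{Orth}\big(R_n+\Delta t(H_n-R_nH_nR_n)\big)P_n^{-1}.\end{aligned}\tag{5.1}$$
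Here $P_n$ is parallel transport along the shortest geodesic from $\mathcal X_n$ to $\mathcal X_{n+1}$, and Orth is the nearest reflection with $k$ negative eigenvalues.

We use the following computation from [5, Section 5]. At an equilibrium, $R$ commutes with $H$, and the linearization of (2.3) is block triangular. Its eigenvalues are those of $-RH$, together with the differences $\lambda_l-\lambda_r$ for which direction $l$ is reflected and direction $r$ is not.

**Proposition 5.2 (One-step eigenvector update).** *Let the initial data satisfy the minor condition of Proposition 5.1(2). There are a neighborhood of these data and a number $\Delta t_0>0$ such that, for $0<\Delta t<\Delta t_0$, every orbit of (5.1) starting in this neighborhood converges to $\mathcal X_\alpha$.*

*Proof.* The limit of the flow has $RH=|H|$, so all eigenvalues of its linearization are negative. The differential of Orth at a reflection is the tangent projection, and $H-RHR$ is tangent. Hence (5.1) is a smooth consistent one-step method for (2.3).

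In a chart centered at the limit, it has the form $z\mapsto z+\Delta t\,\Phi(z,\Delta t)$ with $\Phi$ smooth and $\Phi(0,\Delta t)=0$. Choose an inner product such that $\langle z,D_z\Phi(0,0)z\rangle\le-c|z|^2$ with $c>0$. Then $|z_{n+1}|^2\le(1-c\Delta t)|z_n|^2$ on a fixed ball, for all small $\Delta t$.

The exact solution enters the interior of this ball in finite time. By convergence of one-step methods on finite time intervals, so do the numerical solutions with nearby data and small $\Delta t$. ∎

For $p=1$, every reflection comes from a frame, so no restriction on the initial directions is left. In this case the result also extends to nonlinear energies.

**Proposition 5.3 (Weakly nonlinear energies).** *Let $p=1$. If a smooth function $\tilde f$ is sufficiently close to $f$ in $C^3(\mathcal M)$, then every solution of (2.3) for $\tilde f$ converges. For almost every initial point and reflection, the limit point is an index-$k$ saddle point of $\tilde f$.*

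*Proof.* The compact phase space is the manifold of flags $\mathcal E_k\subset\mathcal E_{k+1}$. For the unperturbed flow, Proposition 5.1 gives
$$\frac d{dt}f(\mathcal E_m)=-\sum_{l\le m<r}M_{rl}^2.$$
Thus $f(\mathcal E_k)+f(\mathcal E_{k+1})$ decreases strictly except at finitely many equilibria, and these equilibria form the chain recurrent set. They are hyperbolic, because $H$ has simple nonzero eigenvalues there.

The vector field for $\tilde f$ is a $C^1$-small perturbation. The chain recurrent set is upper semicontinuous under perturbation and contains every $\omega$-limit set [3]. Each $\omega$-limit set is connected, so it lies in a small neighborhood of one unperturbed equilibrium. By hyperbolicity, the only complete orbit in that neighborhood is the perturbed equilibrium. Hence every solution converges.

Stable manifolds of equilibria that are not sinks are null sets. At a sink, $R\operatorname{Hess}\tilde f$ is positive definite, so the point has index $k$. ∎

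This applies, for example, to the real discrete Gross–Pitaevskii energy $\frac12x^\top Ax+\varepsilon\sum_lx_l^4$ on the unit sphere, for small $\varepsilon$.

## 6. Examples

### 6.1. Index-4 saddle points for $p=2$

Take $d=100$, $p=2$ and $k=4$, as in [5, Section 6.3]. There are three index-4 saddle points, with patterns $(1,6)$, $(2,5)$ and $(3,4)$. For the equally spaced spectrum used there, they have the same energy.

Initialize (2.3) with exact eigenvectors, and evaluate $b_j$ and $c_i$ at the initial point. By Proposition 5.1(3), the basins are given, up to a null set, by the following table.

| Condition at the initial point | Limit |
|---|---|
| $c_2-c_1>b_4-b_1$ | $\operatorname{span}\{\xi_1,\xi_6\}$ |
| $b_3-b_2<c_2-c_1<b_4-b_1$ | $\operatorname{span}\{\xi_2,\xi_5\}$ |
| $c_2-c_1<b_3-b_2$ | $\operatorname{span}\{\xi_3,\xi_4\}$ |

### 6.2. A periodic orbit

The hypothesis on the initial directions in Proposition 5.1(1) cannot be dropped. Let $d=4$, $p=2$ and $k=1$, and consider the torus
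$$x_1=\cos\phi_1\,\xi_1+\sin\phi_1\,\xi_4,\qquad x_2=\cos\phi_2\,\xi_2+\sin\phi_2\,\xi_3,\qquad y_i=\partial x_i/\partial\phi_i.$$
Put $\delta_1=a_4-a_1$ and $\delta_2=a_3-a_2$, so that $\delta_1>\delta_2$. The tangent fields $E_i=y_ix_i^\top$ are parallel along the torus. They are Hessian eigenvectors with eigenvalues $h_i=\delta_i\cos2\phi_i$. The gradient is $g_1E_1+g_2E_2$, where $g_i=\frac12\delta_i\sin2\phi_i$.

Let $R$ reflect the direction $(E_1+E_2)/\sqrt2$. The first equation of (2.3) becomes $\dot\phi_1=g_2$, $\dot\phi_2=g_1$. It follows that
$$\dot h_1=\dot h_2=-4g_1g_2.$$
The curve $h_1=h_2$ is therefore invariant. On it, $R$ is parallel and commutes with $H$, so the second equation of (2.3) also holds. Since $|h_1|\le\delta_2<\delta_1$ on this curve, $g_1$ never vanishes. Hence (2.3) has a nonconstant periodic orbit for every such $A$.

## 7. Conclusion and discussion

For the Rayleigh quotient on a Grassmann manifold, the constrained saddle dynamics with exact eigenvectors are a descent method for the function (3.3). This yields global convergence for every index, with a sharp step-size bound, despite the eigenvalue crossings. With evolving directions initialized from a frame, the dynamics are the Toda flow, and the initial Young diagram selects the saddle point.

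Three questions remain open here.

- For $2\le p\le d-2$, we do not know whether the coupled dynamics converge for almost every unrestricted choice of initial directions. Section 6.2 shows that convergence can fail for some choices.
- The step sizes in Proposition 4.6 do not include the optimally accelerated parameters of [5]. We do not know whether weak damping can destroy global convergence.
- Assumption 4.0 is used only to identify the index of the limit in Section 4 and to prove sharpness there. We have not removed it from these statements.

## References

1. R. W. Brockett, *Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems*, Linear Algebra Appl. 146 (1991), 79–91.
2. J. Bochnak, M. Coste, and M.-F. Roy, *Real algebraic geometry*, Springer, 1998.
3. C. Conley, *Isolated invariant sets and the Morse index*, CBMS Regional Conference Series 38, AMS, 1978.
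4. P. Deift, L. C. Li, T. Nanda, and C. Tomei, *The Toda flow on a generic orbit is integrable*, Comm. Pure Appl. Math. 39 (1986), 183–232.
5. Q. Du and B. Shi, *Convergence analysis of the discrete constrained saddle dynamics and their momentum variants*, arXiv:2601.22341 (2026).
6. W. E and X. Zhou, *The gentlest ascent dynamics*, Nonlinearity 24 (2011), 1831–1842.
7. A. Edelman, T. A. Arias, and S. T. Smith, *The geometry of algorithms with orthogonality constraints*, SIAM J. Matrix Anal. Appl. 20 (1998), 303–353.
8. Y. Hu and L. Grazioli, *Constrained dynamics for searching saddle points on embedded Riemannian submanifolds of Euclidean space*, arXiv:2601.03931 (2026).
9. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, *First-order methods almost always avoid strict saddle points*, Math. Program. 176 (2019), 311–337.
10. A. Levitt and C. Ortner, *Convergence and cycling in walker-type saddle search algorithms*, SIAM J. Numer. Anal. 55 (2017), 2204–2227.
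11. W. Liu, Z. Xie, and Y. Yuan, *A constrained gentlest ascent dynamics and its applications to finding excited states of Bose–Einstein condensates*, J. Comput. Phys. 473 (2023), 111719.
12. Y. Luo, X. Zheng, X. Cheng, and L. Zhang, *Convergence analysis of discrete high-index saddle dynamics*, SIAM J. Numer. Anal. 60 (2022), 2731–2750.
13. B. Shi, L. Zhang, X. Zheng, and S. Zhu, *Asymptotic stability of high-index saddle dynamics*, arXiv:2611.09049 (2026).
14. W. W. Symes, *The QR algorithm and scattering for the finite nonperiodic Toda lattice*, Physica D 4 (1982), 275–280.
15. C. Tomei, *The Toda lattice, old and new*, arXiv:1508.03229 (2015).
16. J. Yin, Z. Huang, and L. Zhang, *Constrained high-index saddle dynamics for the solution landscape with equality constraints*, J. Sci. Comput. 91 (2022), 62.
17. J. Yin, L. Zhang, and P. Zhang, *High-index optimization-based shrinking dimer method for finding high-index saddle points*, SIAM J. Sci. Comput. 41 (2019), A3576–A3595.
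18. S. K. Zavriev and F. V. Kostyuk, *Heavy-ball method in nonconvex optimization problems*, Comput. Math. Model. 4 (1993), 336–341.
19. J. Zhang and Q. Du, *Constrained shrinking dimer dynamics for saddle point search with constraints*, J. Comput. Phys. 231 (2012), 4745–4758.
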